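# Online learning of graph halfspaces from a single cut edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the online learning of geodesic halfspaces in an unweighted graph with $n$ vertices, diameter $D$, and no $K_{2,m+1}$ minor. The main theorem of Thiessen and Gärtner (2022) promises $\mathcal{O}(m^2\log D)$ mistakes with $\mathcal{O}(n^2)$ time per round. We give a short, self-contained proof of the stronger bound $2m+\log D+2$ with the same runtime. It rests on one observation: any edge whose ends have different labels determines a partition of the graph into at most $m+2$ sets of constant label. A majority vote does the rest. The bound is optimal up to a factor of two for all $m,D\ge1$. Our learner differs from the original one, which, as specified, can make $D$ mistakes on a graph with $m=2$. The proof therefore also repairs the theorem.

**Keywords:** mistake bounds · geodesic halfspaces · graph minors.

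## 1 Introduction

We consider the problem of predicting vertex labels online when both classes are closed under shortest paths. Let $d(G)$ be the diameter of a graph $G=(V,E)$, and let $\mathrm{cbm}(G)$ be the largest $m$ for which $G$ has a $K_{2,m}$ minor. Thiessen and Gärtner [14, Theorem 10] state that their tree-based algorithm makes $\mathcal{O}(\mathrm{cbm}(G)^2\log d(G))$ mistakes on any unweighted graph, using $\mathcal{O}(|V|^2)$ time per round. Their argument counts the edges of a shortest path tree that join the two classes and pays for a binary search for each of them. We show that one such edge is enough. This removes the count and the separate searches, and it turns the product in the bound into a sum.

We prove the guarantee for the same graphs, the same hypotheses, and the same worst-case time per round, but for a different learner. For the tree-based algorithm as specified, the statement is false (Section 4.1).

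Deciding whether a labelled sample is consistent with a geodesic halfspace is NP-complete [11]. Glantz and Meyerhenke [6] list all halfspaces of bipartite and planar graphs in polynomial time. Chepoi [3] approaches the consistency problem by guessing an edge between the two classes and propagating labels from it. Bressan et al. [2] develop this method into learning algorithms for halfspaces defined by induced paths. Nair [10] applies it to geodesic halfspaces in weakly bridged, pseudo-modular, and matroid basis graphs. Our proof starts from the same idea, and Section 4.2 says exactly what we borrow. Sokolov et al. [12] give a mistake bound in terms of clique minors for a learner that may choose the order of the vertices.

## 2 Background

We fix the learning model and the notation. Logarithms have base 2.

### 2.1 Online learning

We use the realisable model of Littlestone [7]. The learner knows the graph. In round $t$ it receives a vertex $x_t$ chosen by an opponent, predicts a label in $\{-1,1\}$, sees the true label $y_t$, and updates its state. All labels satisfy $y_t=h(x_t)$ for one unknown *target* $h$ in the hypothesis space. We count wrong predictions in the worst case.

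*Halving* [1,7] keeps a list $L$ of labellings, possibly with repetitions. It predicts by majority vote, breaking ties arbitrarily, and then deletes the entries that were wrong. A mistake deletes at least half of the list, and the target is never deleted. So if $L$ initially contains the target, Halving makes at most $\lfloor\log|L|\rfloor$ mistakes. The other entries need not belong to the hypothesis space.

### 2.2 Convexity and minors

Throughout, $G=(V,E)$ is a simple, connected, unweighted graph with $n\ge2$ vertices and distance function $d(\cdot,\cdot)$. We abbreviate $m=\mathrm{cbm}(G)$ and $D=d(G)$. The only property of $m$ needed for the upper bound is that, in any minor of $G$, two vertices have at most $m$ common neighbours.

A vertex set is *convex* if it contains every shortest path between two of its members. We call a labelling $h:V\to\{-1,1\}$ a *halfspace* if both of its classes are convex. An edge $ab$ is a *cut edge* of $h$ if $h(a)\ne h(b)$.

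## 3 Learning halfspaces

We first describe the halfspaces with a given cut edge and then run Halving over that description. Sections 3.1 and 3.2 contain the whole proof. Table 1 summarises the bounds.

Table 1: Mistake bounds for geodesic halfspaces

| | mistakes | time per round |
|---|---|---|
| stated in [14] | $\mathcal{O}(m^2\log D)$ | $\mathcal{O}(n^2)$ |
| Theorem 2 | $2m+\lfloor\log D\rfloor+2$ | $\mathcal{O}(n^2)$ |
| lower bound, Proposition 3 | $m+\lfloor\log D\rfloor+1$ | unrestricted |

### 3.1 The cells of an edge

A step that approaches both ends of a cut edge never changes the label, and only a few vertices have no such step.

**Lemma 1.** *Given an edge $ab$, one can partition $V$ in time $\mathcal{O}(|E|)$ into at most $m+2$ sets, the* cells *of $ab$, such that every halfspace with cut edge $ab$ is constant on each cell.*

*Proof.* Call a neighbour $u$ of $v$ a *parent* of $v$ if $u$ is closer than $v$ to both $a$ and $b$. Let every vertex that has a parent choose one. This gives a spanning forest whose roots are the vertices without a parent, among them $a$ and $b$. The cells are the vertex sets of its trees. They can be found by breadth-first searches from $a$ and $b$ and a linear scan.

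Let $h$ be a halfspace with $h(a)\neq h(b)$, and let $u$ be a parent of $v$. One of $a,b$ has the same label as $v$, and $u$ lies on a shortest path from $v$ to that vertex. Hence $h(u)=h(v)$, and $h$ is constant on each cell.

It remains to count the roots. Put
$$A=\{v: d(v,a)<d(v,b)\},\qquad B=\{v: d(v,b)<d(v,a)\}.$$
Passing to a parent lowers both distances by one, so $A$ is a union of cells. For $v\in A\setminus\{a\}$, a shortest $v$-$a$ path followed by $ab$ is a shortest $v$-$b$ path, so its second vertex is a parent of $v$. Thus $a$ is the only root in $A$, and $A$ is a single cell. By symmetry, so is $B$.

Let $z$ be any other root, so that $d(z,a)=d(z,b)$. The next vertex $u$ on a shortest path from $z$ to $a$ is not a parent of $z$. Therefore
$$d(u,b)\ge d(z,b)=d(z,a)>d(u,a),$$
that is, $u\in A$. By symmetry, $z$ also has a neighbour in $B$. Contracting the trees on $A$ and $B$ makes all these roots common neighbours of two vertices, so there are at most $m$ of them. □

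### 3.2 Halving over cells

Once the learner has seen both labels, it knows a path of length at most $D$ that contains a cut edge. It then votes over all edges of this path and all labellings of their cells.

---

**Algorithm:** Cell-Halving

**Input:** unweighted graph $G=(V,E)$ with $n=|V|$

1. Predict $1$ for $x_1$. Then predict $y_1$ until a round $\tau$ with $y_\tau\ne y_1$ occurs.
2. Find a shortest $x_1$-$x_\tau$ path $P$ and compute the cells of each edge of $P$. Process $\lceil n^2/|E|\rceil$ edges in each update step, starting in round $\tau$, and keep predicting $y_1$ until all are done.
3. From then on, run Halving on the following list $L$. For each edge $e$ of $P$, include every labelling $f$ that is constant on the cells of $e$ and satisfies $f(x_1)=y_1$ and $f(x_\tau)=y_\tau$.

---

**Theorem 2.** *Cell-Halving learns the halfspaces of $G$ with at most*
$$2\,\mathrm{cbm}(G)+\lfloor\log d(G)\rfloor+2$$
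*mistakes and can be implemented in $\mathcal{O}(|V|^2)$ worst-case time per round. It is deterministic, uses no preprocessing, and does not need to know $\mathrm{cbm}(G)$.*

*Proof.* Step 1 makes at most two mistakes. If it never ends, we are done.

Consider step 3. The ends of $P$ have different labels, so $P$ contains a cut edge of the target. By Lemma 1, the target is in $L$. Each edge of $P$ contributes at most $2^m$ entries, because $x_1$ and $x_\tau$ fix the labels of two of its at most $m+2$ cells. Hence $|L|\le D\,2^m$, and Halving makes at most $m+\lfloor\log D\rfloor$ mistakes.

The list is never written out. For each edge $e$ of $P$, record the labels of $x_1$, $x_\tau$, and the examples of step 3 in the cells containing them. Discard $e$ if one of its cells receives both labels. A remaining edge $e$ with $k_e$ unlabelled cells accounts for $2^{k_e}$ surviving entries. They agree on each labelled cell and split evenly on each unlabelled one. The vote on a vertex $x$ is therefore
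$$\sum_{e\text{ remaining}}2^{k_e}s_e(x),$$
where $s_e(x)$ is the label recorded in the cell of $e$ containing $x$, or $0$ if there is none. This is a sum of fewer than $n$ integers with $\mathcal{O}(n)$ bits each, so voting and updating take $\mathcal{O}(n^2)$ time.

Finally, step 2 takes $\mathcal{O}(n^2)$ time per round by Lemma 1. To bound its duration, shrink $G$ to one vertex by $n-1$ edge contractions, merging parallel edges. Each contraction loses the contracted edge and one edge per common neighbour of its ends, so $|E|\le(m+1)(n-1)$. Thus $\lceil n^2/|E|\rceil\ge n/(m+1)$. As $P$ has fewer than $n$ edges, the update steps of rounds $\tau,\dots,\tau+m$ suffice. Step 2 therefore makes at most $m$ predictions, and the three steps together make at most $2+m+(m+\lfloor\log D\rfloor)$ mistakes. □

This implies the bound stated in [14]. If $G$ is not complete, then $m\ge1$ and $D\ge2$, so $2m+\log D+2\le5m^2\log D$. For complete graphs the same holds when each factor on the right is read as at least $1$, as it must be since $\log D=0$.

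Step 2 is spread over several rounds only to meet the time limit. If round $\tau$ may take $\mathcal{O}(D|E|)$ time, the last paragraph of the proof is unnecessary and the bound becomes $m+\lfloor\log D\rfloor+2$.

### 3.3 Lower bounds

As a function of $m$ and $D$, this last bound is within one mistake of optimal, and Theorem 2 is within a factor of two.

**Proposition 3.** *For all integers $m,D\ge1$ there is a graph with $\mathrm{cbm}(G)=m$ and $d(G)=D$ on which every deterministic halfspace learner can be forced to make $m+\lfloor\log D\rfloor+1$ mistakes.*

*Proof.* Take a path $p_0,\dots,p_D$ and extend each edge $p_{i-1}p_i$ to a clique $Q_i$ by adding $m$ new vertices. The graph has diameter $D$ and contains $K_{2,m}$. Any 2-connected minor is a minor of a single block $Q_i$. As $K_{2,m+1}$ is 2-connected and has $m+3$ vertices, $\mathrm{cbm}(G)=m$.

Fix an index $i$ and a sign $s$. Give label $s$ to $p_{i-1}$ and all $Q_j$ with $j<i$. Give label $-s$ to $p_i$ and all $Q_j$ with $j>i$. Label the $m$ new vertices of $Q_i$ arbitrarily. This is a halfspace, because the inner vertices of a shortest path are exactly the $p_j$ that separate its ends.

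The opponent contradicts every prediction. It first presents $p_0$, which fixes $s$. It then presents $\lfloor\log D\rfloor$ vertices $p_j$, each bisecting the interval of indices $i$ that are still possible. Finally, it picks a remaining $i$ and presents the $m$ new vertices of $Q_i$. □

## 4 Discussion

We explain why the learner was changed and identify the sources of the ideas in the proof.

### 4.1 Comparison to the tree-based algorithm

Algorithm 1 of [14] builds a Dijkstra tree rooted at $x_1$, with no rule for ties. It predicts $x_t$ by binary search on a root-leaf path containing $x_t$. As long as only the label $y_1$ has been seen on that path, the prediction is $y_1$.

The analysis has three parts. A lemma bounds the mistakes on a single path. A minor argument bounds the set $R_+$ of positive vertices with a negative neighbour by $|R_+|\le m$. A clique argument and a second minor bound the number of negative children of each vertex of $R_+$. In our proof, Lemma 1 and one run of Halving replace all three.

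The inequality $|R_+|\le m$ can fail, because vertices of $R_+$ may be ancestors of one another. The mistake bound fails with it.

**Proposition 4.** *For every $D\ge2$ there is a graph with $\mathrm{cbm}(G)=2$ and $d(G)=D$ on which a valid execution of the tree-based algorithm makes $D$ mistakes.*

*Proof.* Take the ladder formed by two paths $a_1,\dots,a_D$ and $b_1,\dots,b_D$ and the rungs $a_ib_i$. It has diameter $D$. It contains $K_{2,2}$, and it has no $K_{2,3}$ minor because it is outerplanar. Label all $a_i$ positive and all $b_i$ negative. This is a halfspace, since leaving either path and returning costs at least two extra edges.

Let $x_1=a_1$. For $i\ge2$, the vertices $a_i$ and $b_{i-1}$ are equally far from $a_1$. If Dijkstra's algorithm always scans $a_i$ first, its tree consists of the path $a_1,\dots,a_D$ and all rungs. The only root-leaf path through $b_i$ is then $a_1,\dots,a_i,b_i$, and all its other vertices are positive. Presenting $b_1,\dots,b_D$ therefore causes $D$ mistakes. □

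Here $|R_+|=D$. Other trees behave well on this ladder, and we do not settle whether some special choice of tree rescues the tree-based algorithm on all graphs. Theorem 2 holds however ties are broken. We know of no earlier correction, although we have not seen the text of the dissertation [13].

### 4.2 Comparison to halfspace separation

The sets $A$ and $B$ in Lemma 1 go back to Djoković [5] and are central to [6]. Trying each edge of a shortest path as the cut edge is the first step of Chepoi's method [3]. That a vertex shares its label with any vertex lying between it and both ends of a cut edge is the principle behind the *equality constraints* of [2,3,10]. In graphs satisfying the triangle condition, Nair [10] uses it to tie each undecided vertex to a common neighbour of $a$ and $b$.

The closest learning result is that of Bressan et al. [2], from whom we take the word "cell". They decompose the induced-path halfspaces with a given cut edge. With Halving they obtain $\mathcal{O}(v+\log n)$ mistakes in time $2^v\mathrm{poly}(n)$, where $v$ is the VC dimension.

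Waiting for the second label, and contracting two connected sets to expose a $K_{2,k}$ minor, both appear in [14]. The edge count in Theorem 2 is the standard contraction argument going back to Mader [9]; see [4] for a sharp bound. Evaluating an exponentially large vote by grouping its terms is also a known technique [8].

We add two observations. First, in every graph, the roots other than $a$ and $b$ are adjacent to both $A$ and $B$, so $\mathrm{cbm}(G)$ bounds their number without any metric assumption. Second, the learner can vote over all labellings of the cells, convex or not. It therefore never computes a convex hull or solves a consistency problem.

## 5 Conclusion

A non-constant geodesic halfspace is determined by one oriented cut edge and at most $\mathrm{cbm}(G)$ further bits. Halving over these descriptions gives $\mathcal{O}(\mathrm{cbm}(G)+\log d(G))$ mistakes in quadratic time per round, which is the optimal order in these two parameters. Lemma 1 relies on unit edge lengths, and we leave the weighted case open.

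## References

1. Angluin, D.: Queries and concept learning. Machine Learning **2**(4), 319–342 (1988)
2. Bressan, M., Chepoi, V., Esposito, E., Thiessen, M.: Efficient algorithms for learning and compressing monophonic halfspaces in graphs. arXiv:2506.23186 (2025)
3. Chepoi, V.: Separation axiom $S_3$ for geodesic convexity in graphs. arXiv:2405.07512 (2024)
4. Chudnovsky, M., Reed, B., Seymour, P.: The edge-density for $K_{2,t}$ minors. Journal of Combinatorial Theory, Series B **101**(1), 18–46 (2011)
5. Djoković, D.Ž.: Distance-preserving subgraphs of hypercubes. Journal of Combinatorial Theory, Series B **14**(3), 263–267 (1973)
6. Glantz, R., Meyerhenke, H.: On finding convex cuts in general, bipartite and plane graphs. Theoretical Computer Science **695**, 54–73 (2017)
7. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning **2**(4), 285–318 (1988)
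8. Maass, W., Warmuth, M.K.: Efficient learning with virtual threshold gates. Information and Computation **141**(1), 66–83 (1998)
9. Mader, W.: Homomorphieeigenschaften und mittlere Kantendichte von Graphen. Mathematische Annalen **174**, 265–268 (1967)
10. Nair, N.: Halfspace separation in geodesic convexity. arXiv:2604.16159 (2026)
11. Seiffarth, F., Horváth, T., Wrobel, S.: Maximal closed set and half-space separations in finite closure systems. In: ECML PKDD (2019)
12. Sokolov, G., Thiessen, M., Akhmejanova, M., Vitale, F., Orabona, F.: Self-directed node classification on graphs. In: ALT (2025). arXiv:2409.01428
13. Thiessen, M.: Learning in Graphs, Convexity Spaces, and Beyond. Dissertation, TU Wien (2026)
14. Thiessen, M., Gärtner, T.: Online learning of convex sets on graphs. In: ECML PKDD (2022)
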